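\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{G_n^{\mathrm{train}}}
\newcommand{\Ltr}{L^{\mathrm{train}}}
\newcommand{\Lte}{L^{\mathrm{test}}}
\newcommand{\Dtr}{\mathcal{D}^{\mathrm{train}}}
\newcommand{\sirr}{\sigma_{\mathrm{irr}}^2}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}

\title{One Residual Is Enough:\\ A Short Proof and a Correction of the Gaussian\\ Membership Signal Theorem for Rectified Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Rectified Flow fits its training data better than fresh data, by an amount that varies along the interpolation path. \citet{sesmat2026} describe this through a \emph{membership signal}. Their main theorem states that, for least squares on $n$ isotropic Gaussian samples, the expected signal is the irreducible variance times $\frac{n-1}{n(n-2)}$. We show that this identity is false as printed: the factor is exactly $\frac1n$. The printed factor belongs to a different quantity, half the expected train--test gap. We prove both exact identities, with no added hypothesis, in a self-contained argument of under a page. The first takes one completed square and one inner product, and the second adds one elementary integral. The original conclusions about the peak, the boundary and the large-$n$ rate all follow.
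\end{abstract}

\section{Introduction}
\label{sec:intro}

Privacy audits of a generative model often ask whether a given record was used to train it \citep{shokri2017}. For Rectified Flows \citep{liu2023,lipman2023}, the evidence available depends on the position $\lambda\in[0,1]$ between noise and data at which the model is queried. \citet{sesmat2026} measure it by the \textbf{membership signal} $\G(\lambda)$, the average inner product between the model's error and the regression residuals of its $n$ training samples.

Their main result, Theorem~4.2, concerns ordinary least squares (OLS) with isotropic Gaussian noise and data. With $\sirr(\lambda)$ denoting the smallest achievable population loss, it asserts that for $n>2$
\begin{equation}
\E[\G(\lambda)]=\sirr(\lambda)\cdot\frac{n-1}{n(n-2)}.
\tag{$\star$}\label{eq:printed}
\end{equation}
The published argument is indirect. It evaluates the training loss and the test loss, subtracts them, and converts the difference into a statement about $\G$.

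We compute the signal from its definition. In each coordinate, OLS responds to a single component of the residual vector, the one along the inputs, and $n\G$ is the square of that component. This removes most of the proof. It also reveals an error in the conversion step: \textbf{identity \eqref{eq:printed} is false, so we cannot prove it as printed.} We prove its two natural repairs instead. One keeps the left side and corrects the factor to $1/n$. The other keeps the right side and identifies it as half the expected train--test gap.

\textbf{Paper organization and contributions.}
Section~\ref{sec:related} credits the earlier work, and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:theory} states the corrected theorem, recovers the three original corollaries, locates the faulty step, and shows that no other affine least-squares model makes \eqref{eq:printed} true. Section~\ref{sec:discussion} compares our proof with the existing routes. The whole proof of the theorem is Appendix~\ref{app:main}.

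\section{Related Work}
\label{sec:related}

\paragraph{Membership signals along the path.}
The problem, the notation and the peak location are those of \citet{sesmat2026}. Their appendix also computes the expected train--test gap correctly. In parallel work, \citet{rao2026} observe that attacks are strongest at the midpoint, and relate this to the vanishing covariance between input and velocity for standardized data. We know of no earlier correction of \eqref{eq:printed}.

\paragraph{Gaussian Rectified Flows.}
The irreducible variance between Gaussian endpoints is known. \citet[Section~3.2]{mei2026} give the isotropic formula, and \citet[Proposition~1]{claustre2026} treat commuting covariances and general schedules. We obtain it by the textbook device of reading a conditional precision from the exponent of a joint density \citep[Section~2.3.1]{bishop2006}.

\paragraph{Optimism of least squares.}
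In statistical language, $2\E[\G]$ is the covariance penalty of \citet{mallows1973} and \citet{efron1986}. For $p$ regressors and noise variance $\sigma^2$ it equals $2\sigma^2p/n$, and our inner-product step is the rank-one case of that classical calculation. Prediction error at fresh Gaussian inputs is also classical \citep{breiman1983}. The closest account is by \citet[Theorem~2 and Corollary~2]{rosset2020}. For a correct linear model with centered Gaussian inputs and $n>p+1$, they show that the expected train--test gap is
\begin{equation}
\frac{2\sigma^2p}{n}+\frac{\sigma^2p}{n}\cdot\frac{p+1}{n-p-1}.
\label{eq:rt}
\end{equation}
They call the second term the excess variance. Our correction is an instance of their distinction between these two terms. None of these results is invoked in our proofs.

\section{Mathematical Setup}
\label{sec:setup}

\subsection{Distributions and Interpolation}

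Take independent $X_0\sim\N(0,\sigma_0^2I_d)$ and $X_1\sim\N(0,\sigma_1^2I_d)$, with $\sigma_0,\sigma_1>0$. Fix $\lambda\in[0,1]$, which we often drop from the notation, and set
\[
X_\lambda=(1-\lambda)X_0+\lambda X_1,\qquad V=X_1-X_0.
\]
The optimal predictor and the irreducible variance are
\[
v^*(x)=\E[V\mid X_\lambda=x],\qquad \sirr(\lambda)=\E\|V-v^*(X_\lambda)\|^2.
\]
Each coordinate of $X_\lambda$ has variance $\phi(\lambda)$, and has covariance $c(\lambda)$ with the same coordinate of $V$, where
\[
\phi(\lambda)=(1-\lambda)^2\sigma_0^2+\lambda^2\sigma_1^2,\qquad c(\lambda)=\lambda\sigma_1^2-(1-\lambda)\sigma_0^2.
\]

\subsection{Training and Test Sets}

The training set $\Dtr$ consists of $n$ independent copies of $(X_0,X_1)$. These give inputs $x_\lambda^{(i)}$, targets $v^{(i)}$ and residuals $\epsilon_i=v^{(i)}-v^*(x_\lambda^{(i)})$. The test set is an independent sample from the same law. As in \citet[Appendix~A.3.4]{sesmat2026}, the model is fitted at the given $\lambda$, with one slope per coordinate and no intercept:
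\begin{equation}
v_\theta(x)_j=\hat a_jx_j,\qquad
\hat a_j=\frac{\sum_i x_{\lambda,j}^{(i)}v_j^{(i)}}{\sum_i\bigl(x_{\lambda,j}^{(i)}\bigr)^2}.
\label{eq:ols}
\end{equation}
The denominators are almost surely positive. Section~\ref{sec:general} covers other meanings of ``linear model''.

\subsection{The Membership Signal and the Train--Test Gap}

Write $\Ltr$ and $\Lte$ for the averages of $\|v_\theta(x_\lambda)-v\|^2$ over the two sets. The signal and the gap are
\begin{equation}
\G(\lambda)=\frac1n\sum_{i=1}^n\bigl\langle v_\theta(x_\lambda^{(i)})-v^*(x_\lambda^{(i)}),\,\epsilon_i\bigr\rangle,
\qquad
\Delta(\lambda)=\Lte-\Ltr.
\label{eq:def}
\end{equation}

\section{Theoretical Analysis}
\label{sec:theory}

We give the exact formulas first (Section~\ref{sec:gaussian}), then explain the discrepancy with \eqref{eq:printed} (Section~\ref{sec:error}), and finally vary the model class (Section~\ref{sec:general}). Appendix~\ref{app:proofs} contains the proofs.

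\subsection{Gaussian Case: Exact Signal and Exact Gap}
\label{sec:gaussian}

All dependence on $\lambda$ passes through the parabola
\[
q(\lambda)=\frac{\lambda^2}{\sigma_0^2}+\frac{(1-\lambda)^2}{\sigma_1^2}.
\]

\begin{theorem}[Corrected isotropic Gaussian theorem]
\label{thm:main}
In the setting of Section~\ref{sec:setup}, for every $d\ge1$ and $\lambda\in[0,1]$,
\begin{align}
\sirr(\lambda)&=\frac{d}{q(\lambda)}=d\Bigl(\sigma_0^2+\sigma_1^2-\frac{c(\lambda)^2}{\phi(\lambda)}\Bigr), \label{eq:irr}\\
\E[\G(\lambda)]&=\sirr(\lambda)\cdot\frac1n &&(n\ge1), \label{eq:signal}\\
\tfrac12\,\E[\Delta(\lambda)]&=\sirr(\lambda)\cdot\frac{n-1}{n(n-2)} &&(n>2). \label{eq:gap}
\end{align}
\end{theorem}

Equation~\eqref{eq:signal} makes the large-$n$ approximation in Corollary~4.5 of \citet{sesmat2026} exact. Their Corollaries~4.3 and~4.4 hold in the following form.

\begin{corollary}[Peak and boundary behavior]
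\label{cor:peak}
Let $\lambda^*=\sigma_0^2/(\sigma_0^2+\sigma_1^2)$, the unique zero of $c$. Then $\E[\G(\lambda)]$ increases strictly on $[0,\lambda^*]$ and decreases strictly on $[\lambda^*,1]$. Its values at $0$, $\lambda^*$ and $1$ are
\[
\frac{d\sigma_1^2}{n},\qquad\frac{d(\sigma_0^2+\sigma_1^2)}{n},\qquad\frac{d\sigma_0^2}{n}.
\]
Thus $\lambda^*$ is the unique maximizer, and the minimum lies at an endpoint. For $n>2$, $\E[\Delta(\lambda)]$ has the same monotonicity.
\end{corollary}

\subsection{Why the Printed Constant Fails}
\label{sec:error}

By \eqref{eq:signal}, the right side of \eqref{eq:printed} is too large by the factor $(n-1)/(n-2)$. For example, take $d=1$, $n=3$, $\sigma_0=\sigma_1=1$ and $\lambda=\frac12$. Then $V\sim\N(0,2)$ is independent of $X_\lambda$, and $3\G$ is the squared component of the target vector along an independent direction. Hence $\E[\G]=2/3$, whereas \eqref{eq:printed} gives $4/3$.

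The error is in Appendix~A.3.8 of \citet{sesmat2026}. Let $E_n^{\mathrm{train}}$ and $E^{\mathrm{test}}$ be the averages of $\|v_\theta-v^*\|^2$ over the training and test inputs. That step infers from the unbiasedness of OLS that these have equal expectations. In fact, as Appendix~\ref{app:main} shows,
\begin{equation}
\E[E_n^{\mathrm{train}}]=\frac{\sirr}{n},\qquad \E[E^{\mathrm{test}}]=\frac{\sirr}{n-2}.
\label{eq:errors}
\end{equation}
The slope is least accurate when the training inputs are small, and small inputs conceal a slope error. Fresh inputs do not conceal it. Consequently their Assumption~3.2, which equates training and population approximation errors, fails for this model even in expectation. Adding it as a hypothesis would make the theorem vacuous.

\subsection{General Case: Other Linear Models}
\label{sec:general}

One might hope to save \eqref{eq:printed} by fitting an intercept, a shared slope or a full matrix. The same short computation rules this out.

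\begin{proposition}[The signal counts fitted directions]
\label{prop:general}
Replace \eqref{eq:ols} by least squares over any fixed vector space $\mathcal F$ of affine maps $\R^d\to\R^d$. The dimension of
\[
W=\bigl\{\bigl(f(x_\lambda^{(1)}),\dots,f(x_\lambda^{(n)})\bigr):f\in\mathcal F\bigr\}\subseteq\R^{nd}
\]
is almost surely equal to an integer $k$ depending only on $\mathcal F$ and $n$, and
\[
\E[\G(\lambda)]=\sirr(\lambda)\cdot\frac{k}{nd}.
\]
In particular, when $n>d+2$, identity \eqref{eq:printed} fails for every such $\mathcal F$.
\end{proposition}

A shared slope has $k=1$, model \eqref{eq:ols} has $k=d$, and a full matrix has $k=d\min(n,d)$. In each case the signal peaks at $\lambda^*$.

\section{Discussion}
\label{sec:discussion}

\paragraph{What is simpler.}
There are two earlier routes to compare with. The original proof has nine parts and four lemmas, and reaches the signal only after evaluating both losses. The shortest alternative we know is to combine the Gaussian conditioning formula with the covariance penalty and \eqref{eq:rt} at $p=1$. This confirms \eqref{eq:signal} and \eqref{eq:gap} independently, but it is short only because the work is done in the cited results. Table~\ref{tab:compare} lists what each route uses.

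Our proof never computes the optimal slope. It obtains the signal, and hence its peak, without any loss, test set or inverse moment. The gap then comes from the same scalar random variable, with no chi-square or Wishart theory. The individual devices are classical. What we contribute is the direct route and the correction it exposes.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the three routes.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
 & Original proof & Via regression theory & This proof\\
\midrule
$\sirr$ & Gaussian conditioning, & Gaussian conditioning & one coefficient\\
 & variance expansion & & of a quadratic\\
\addlinespace
Signal & the whole gap computation, & covariance penalty, & one inner product\\
 & then an invalid conversion & trace of the hat matrix & \\
\addlinespace
Gap & residual sum of squares formula, & bias--variance decomposition, & the same inner product,\\
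 & slope variance, inverse $\chi^2$ mean & inverse Wishart mean & one integral\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Limitations.}
Like the original theorem, ours treats isotropic Gaussian endpoints, a separate linear fit at each $\lambda$, and one fixed noise draw per training sample. It makes no claim about neural networks, and it does not contradict the measurements of \citet{sesmat2026}.

\paragraph{Implications.}
The correction leaves the shape of the curve unchanged, and its relative size, $1/(n-2)$, is negligible for large datasets. The proof also shows that in this model the peak is purely an effect of scale. Both expected losses are constant multiples of $\sirr(\lambda)$, and $\E[\Lte-\Ltr]/\E[\Lte+\Ltr]=1/(n-1)$ for every $\lambda$. A peak in a gap normalized in this way therefore needs an explanation from outside the linear Gaussian model.

\section{Conclusion}

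For Gaussian least squares, each coordinate contributes one squared residual component to the membership signal. The expected signal is therefore exactly $\sirr(\lambda)/n$, and it peaks where the parabola $q$ is smallest. The factor $\frac{n-1}{n(n-2)}$ describes half the train--test gap, which also includes the cost of predicting at new inputs.

\section*{Impact Statement}
This note corrects and simplifies a calculation used to reason about training-data privacy. It introduces no new attack.

\newpage
\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}: Exact Signal and Exact Gap}
\label{app:main}

\begin{proof}
The $d$ coordinates are independent, identically distributed and fitted separately, and $\sirr$, $\G$ and $\Delta$ are sums over them. So take $d=1$.

\medskip\noindent\textbf{The residual.}
Since $X_0=X_\lambda-\lambda V$ and $X_1=X_\lambda+(1-\lambda)V$, the density of $(X_\lambda,V)$ is proportional to $e^{-Q/2}$, where
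\[
Q(x,v)=\frac{(x-\lambda v)^2}{\sigma_0^2}+\frac{(x+(1-\lambda)v)^2}{\sigma_1^2}.
\]
The coefficient of $v^2$ is $q>0$, so $Q=q(v-ax)^2+bx^2$ for some constants $a,b$. Thus $V-aX_\lambda$ is $\N(0,1/q)$ and independent of $X_\lambda$. It follows that $v^*(x)=ax$ and $\sirr=1/q$. Expanding gives $(\sigma_0^2+\sigma_1^2)\phi-c^2=\sigma_0^2\sigma_1^2=\phi/q$, and dividing by $\phi$ completes \eqref{eq:irr}.

\medskip\noindent\textbf{The signal.}
Let $\bx,\be\in\R^n$ list the training inputs and residuals, so that the targets are $a\bx+\be$. Put
\[
\xi=\Bigl\langle\frac{\bx}{\|\bx\|},\,\be\Bigr\rangle.
\]
Given $\bx$, this is the component of $\be\sim\N(0,I_n/q)$ along a fixed unit vector, so $\E[\xi^2\mid\bx]=1/q$. By \eqref{eq:ols} and \eqref{eq:def},
\[
\hat a-a=\frac{\xi}{\|\bx\|},\qquad n\G=(\hat a-a)\langle\bx,\be\rangle=\xi^2.
\]
Taking expectations proves \eqref{eq:signal}.

\medskip\noindent\textbf{The gap.}
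On the training set, Pythagoras gives $n\Ltr=\bigl\|\be-\xi\bx/\|\bx\|\bigr\|^2=\|\be\|^2-\xi^2$. A test input and its residual are centered, and independent of each other and of $\Dtr$, so $\E[\Lte\mid\Dtr]=1/q+\phi\,\xi^2/\|\bx\|^2$. Since $\E\|\be\|^2=n/q$,
\[
\E[\Delta]=\frac1q\Bigl(\frac1n+\E\frac{\phi}{\|\bx\|^2}\Bigr).
\]
The entries of $\bx/\sqrt\phi$ are independent standard normals, and a standard normal $Z$ satisfies $\E e^{-tZ^2}=(1+2t)^{-1/2}$ for $t\ge0$. By Tonelli's theorem, for $n>2$,
\[
\E\frac{\phi}{\|\bx\|^2}=\int_0^\infty\E\,e^{-t\|\bx\|^2/\phi}\,dt=\int_0^\infty(1+2t)^{-n/2}\,dt=\frac1{n-2}.
\]
As $\frac12\bigl(\frac1n+\frac1{n-2}\bigr)=\frac{n-1}{n(n-2)}$, this proves \eqref{eq:gap}.
\end{proof}

Writing a reciprocal as an integral of exponentials is a standard way to compute inverse moments \citep{cressie1981}. The same lines give \eqref{eq:errors}, because in each coordinate $E_n^{\mathrm{train}}=(\hat a-a)^2\|\bx\|^2/n=\xi^2/n$ and $\E[E^{\mathrm{test}}\mid\Dtr]=\phi\,\xi^2/\|\bx\|^2$.

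\subsection{Proof of Corollary~\ref{cor:peak}: Peak and Boundary Behavior}

\begin{proof}
By Theorem~\ref{thm:main}, both expectations are positive constant multiples of $1/q(\lambda)$. The derivative $q'(\lambda)=2c(\lambda)/(\sigma_0^2\sigma_1^2)$ has the sign of $c(\lambda)=(\sigma_0^2+\sigma_1^2)(\lambda-\lambda^*)$, which gives the monotonicity. At $0$, $\lambda^*$ and $1$, the function $1/q$ equals $\sigma_1^2$, $\sigma_0^2+\sigma_1^2$ and $\sigma_0^2$ respectively.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}: Other Linear Models}

\begin{proof}
Stack the inputs and residuals into $\bx,\be\in\R^{nd}$. By the first step of Appendix~\ref{app:main}, the targets are $a\bx+\be$, with $\be\sim\N(0,I_{nd}/q)$ independent of $\bx$. The fitted values are $P(a\bx+\be)$, where $P$ is the orthogonal projection onto $W$ and depends only on $\bx$. Therefore
\[
n\G=\langle P(a\bx+\be)-a\bx,\be\rangle=\|P\be\|^2+a\langle P\bx-\bx,\be\rangle.
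\]
Both terms are integrable, since $P$ and $I-P$ are contractions. Given $\bx$, their means are $(\dim W)/q$ and $0$.

After choosing a basis of $\mathcal F$, the space $W$ is the column space of a matrix whose entries are affine in $\bx$. Let $k$ be its largest rank over all $\bx\in\R^{nd}$. If $k>0$, some $k\times k$ minor is a nonzero polynomial in $\bx$, and so vanishes only on a Lebesgue-null set. Since $\bx$ has a density, $\dim W=k$ almost surely; this is also true when $k=0$. Hence $\E[\G]=k/(nq)=\sirr\,k/(nd)$.

Finally, \eqref{eq:printed} would force $k=d+\frac{d}{n-2}$, which is not an integer when $n>d+2$.
\end{proof}

\end{document}
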